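# Propagation of Chaos Requires Exponential Width for Misspecified Single-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how wide a one-hidden-layer network must be to follow its mean-field limit under projected gradient flow from uniform initialization. The target is a Gaussian single-index model. The activation and the link are even polynomials with information exponent $k\ge4$, so learning takes time of order $T=d^{k/2-1}$. Glasgow, Wu and Bruna proved that polynomial width suffices when the link equals the activation, and conjectured the same for a misspecified link. We disprove the conjecture and show that the well-specified case is the exception. For every realizable link that is not a multiple of the activation, the width beyond which the network tracks its limit is $\exp(\Theta(T))$, so the Grönwall estimate is sharp. For $k=4$, the error is bounded below by a constant at every width between $\mathrm{poly}(d)$ and $e^{cd}$. The cause is a spontaneous breaking of rotational symmetry, which the limit cannot display.

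## 1 Introduction

**The Mean-field Regime.** A network $f(x)=\frac1m\sum_{j\le m}\sigma(w_j\cdot x)$ with unit-norm weights is a system of $m$ interacting particles. As $m\to\infty$, its gradient flow converges to a deterministic evolution of measures [CB18, MMN18]. This limit learns features. It also inherits the symmetries of the target [HC22], which reduces a single-index problem to one dimension.

**Propagation of Chaos.** A result about the limit describes a real network only if a moderate width tracks the limit. Grönwall's inequality bounds the error at time $t$ by roughly $e^{Ct}/\sqrt m$ [MMM19]. With information exponent $k>2$, neurons need time $T=d^{k/2-1}$ to find the target direction [BGJ21], so this bound asks for width $e^{CT}$.

Glasgow, Wu and Bruna [GWB25] showed that polynomial width suffices when the activation is an even polynomial and the link equals the activation. They named misspecified links as the next case to treat, and reported an unsuccessful search for a multi-index target on which propagation of chaos fails. They conjectured a squared error of at most $\mathrm{poly}(d,t)/m$ for all the problems they simulated [GWB25, Section 6.2]. One of these is
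$$\sigma=\mathrm{He}_4+\mathrm{He}_6,\qquad f^*(x)=0.8\,\mathrm{He}_4(x\cdot e)+0.6\,\mathrm{He}_6(x\cdot e).\tag{1.1}$$

### 1.1 Our Contributions

We work in the setting of [GWB25], with the activation and the link fixed as $d\to\infty$.

1. **A dichotomy** (Corollary 3). Among realizable even targets, a $\mathrm{poly}(d)/\sqrt m$ error bound holds on the time scale $T$ if and only if the link is a multiple of the activation. The bound also fails on an open set of models containing (1.1).
2. **The critical width** (Theorem 1). Polynomial width suffices up to a time $t_c\asymp T$. The width beyond which the network follows the limit until time $t_c+\nu T$ is $\exp(\Theta(\nu^3T))$, up to polynomial factors.
3. **Constant error at polynomial width** (Theorem 2). For $k=4$, every network of width $d^C\le m\le e^{cd}$ moves a constant distance away from all functions that share the symmetry of the target.

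**Remark.** The closest earlier lower bound is due to Wang and Yang [WY26]. It uses two training points and specially tuned initial laws. We know of no earlier superpolynomial lower bound for the spherical model with a fixed target and uniform initialization.

**Outline.** Section 2 gives the setting and Section 3 the results. Section 4 describes the proofs, and Section 5 discusses their scope. The appendices contain the complete arguments.

**Notations.** We write $\|f\|$ for the Gaussian $L^2$ norm and $P_w=I-ww^\top$. A weight is decomposed as $w=\alpha e+y$ with $y\perp e$. The symbol $\mathbb E$ averages over particles, and $\mathbb E[F;\mathcal S]=\mathbb E[F\mathbf 1_{\mathcal S}]$. Constants $c,C>0$ depend only on the activation and the link.

## 2 Setting and Preliminaries

### 2.1 Projected Gradient Dynamics on Neural Networks

Let $x\sim\mathcal N(0,I_d)$, fix a unit vector $e$, and let
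$$\sigma=\sum_l c_l\mathrm{He}_l,\qquad f^*(x)=\sum_l b_lc_l\mathrm{He}_l(x\cdot e).$$
The sums run over even $l\in[k,K]$, where $k\ge4$ is even and $c_k\neq0$. Put
$$q_l=l!\,c_l^2,\qquad q(\alpha)=\sum_l q_l\alpha^l,\qquad V(\alpha)=\sum_l b_lq_l\alpha^l .$$
Let $f_\rho=\int\sigma(w\cdot x)\rho(dw)$. Projected gradient flow on $\frac12\|f_\rho-f^*\|^2$ moves each particle by
$$\dot w=P_w\nabla W_\rho(w),\qquad W_\rho(w)=V(w\cdot e)-\int q(w\cdot w')\rho(dw').$$

### 2.2 Mean-Field and Finite-Neuron Dynamics

The mean-field solution $\rho_t$ starts from the uniform measure on $\mathbb S^{d-1}$. The finite network $\hat\rho^m_t$ starts from $m$ independent uniform weights. Both are trained on the population loss. Define
$$\mathcal E_t=\|f_{\hat\rho^m_t}-f_{\rho_t}\|,\qquad \mathcal A_t=\inf_f\|f_{\hat\rho^m_t}-f\|,$$
where $f$ ranges over the functions invariant under all orthogonal maps that fix $e$. The function $f_{\rho_t}$ is invariant, so $\mathcal E_t\ge\mathcal A_t$.

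## 3 Main Result: Failure of Propagation of Chaos

The dynamics are governed by the ratio $h=V'/q'$, which is smooth on $[0,1]$ with $h(0)=b_k$. In the well-specified case $h\equiv1$.

**Assumption M (Misspecification).** We have $0<h(1)<1$, $h'(1)<0$, and $h(\alpha)>h(1)$ for $0\le\alpha<1$.

This is an open condition on the coefficients. Set $p_c=h(1)$ and
$$\beta=-\tfrac12q'(1)h'(1)=\tfrac12\big(p_cq''(1)-V''(1)\big)>0 .$$

### 3.1 Intuition and Key Challenges

Neurons leave the equator gradually and collect at the poles $\pm e$, which we identify. If $P_t$ is the mass collected by time $t$, a neuron near the pole obeys roughly
$$\dot y_j\approx(\mu_t-\beta|y_j|^2)\,y_j-q'(1)\,\mathbb E[y;\text{near the pole}],\qquad \mu_t\approx q'(1)(P_t-p_c).$$
The pole attracts until the time $t_c$ at which $P_t$ reaches $p_c$. Write $\nu=\nu_t=(t-t_c)/T$, so that $\mu_t\asymp\nu$.

**A Core and a Ring.** By time $t_c$ the early neurons have collapsed into an exponentially small cluster, the *core*. Most of it survives for a further time of order $T$, although the pole now repels. New arrivals, together with the neurons that peel off the core, form a *ring* of mass $\asymp\nu$ and radius $R=\sqrt{\mu_t/\beta}$.

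**The Instability.** The interaction term pins the center of mass at the pole. If the ring leans one way, the core therefore moves the other way, to a point $y_o$. Seen from the core, the direction $\omega$ of a ring neuron then obeys $\dot\omega\approx-\beta R\,P_\omega y_o$, which increases the lean. The growth rate is of order $\nu^2$, and the accumulated growth is $\exp(\Theta(\nu^3T))$. The lean is exactly zero in the mean-field limit, but sampling gives it size about $m^{-1/2}$.

### 3.2 Theorem Statement

For a standard Gaussian $Z$, define $p(\tau)$ by
$$\zeta'=k(k-2)q_k(b_k-p),\qquad \zeta(0)=0,\qquad p=\mathbb P(|Z|^{2-k}\le\zeta).\tag{3.1}$$
Under Assumption M there is a unique $\tau_c\in(0,\infty)$ with $p(\tau_c)=p_c$.

**Theorem 1 (Critical Width).** *Suppose Assumption M holds. There are constants $c,C,\nu_*>0$ and times $t_c=t_c(d)$ with $t_c/T\to\tau_c$ such that, for $d\ge C$ and $m\ge d^C$, the following hold with probability at least $1-C/d$.*

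*(a) For all $t\le t_c+\nu_*T$,*
$$\mathcal E_t\le \frac{d^C}{\sqrt m}\exp\big(CT\max(\nu_t,0)^3\big).$$

*(b) If $m\le e^{cT}$, there is a time $t_*\le t_c+\nu_*T$ with $c\log m\le T\nu_{t_*}^3\le C\log m$ at which*
$$\mathcal E_{t_*}\ge\mathcal A_{t_*}\ge c\Big(\frac{\log m}{T}\Big)^{2/3}.$$

The lower bound grows with the width and is a constant at $m=\lfloor e^{cT}\rfloor$. For $k=4$ we prove that the broken symmetry persists, which gives a constant error at polynomial width too.

**Theorem 2 (Constant Error).** *Suppose in addition that $k=4$ and all $b_l\ge0$. For $d^C\le m\le e^{cd}$, with probability at least $1-C/d$,*
$$c\,\nu_t^2\le\mathcal A_t\le\mathcal E_t\le C\nu_t^2\qquad\text{whenever }\ C(\log m/d)^{1/3}\le\nu_t\le\nu_* .$$
*In particular, at time $t_c+\nu_*d$ the error exceeds a constant independent of $d$ and $m$.*

### 3.3 Application to Realizable Single-index Models

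Call $f^*$ *realizable* if $\inf_\rho\|f_\rho-f^*\|\to0$ as $d\to\infty$.

**Corollary 3 (Dichotomy).** *Let $f^*\ne0$ be realizable.*

*(i) Suppose $f^*=b\,\sigma(x\cdot e)$. For each fixed $\tau$, all large $d$ and all $m\ge d^C$, we have $\sup_{t\le\tau T}\mathcal E_t\le d^C/\sqrt m$ with probability at least $1-C/d$.*

*(ii) Otherwise Assumption M holds and all $b_l$ are nonnegative. Thus Theorem 1 applies, and so does Theorem 2 if $k=4$.*

*Both theorems also apply to (1.1).*

**Proof.** We have $\|f_\rho-f^*\|^2\ge\sum_lq_l(\int\alpha^ld\rho-b_l)^2$. So for a realizable target, the $b_l$ with $c_l\ne0$ lie in $[0,1]$ and are nonincreasing in $l$. The same is true in (1.1).

The number $h(\alpha)$ is the mean of $b_l$ under weights proportional to $lq_l\alpha^l$, and $\alpha h'(\alpha)$ is the covariance of $l$ and $b_l$ under these weights. Unless the $b_l$ are all equal, $h'<0$ on $(0,1]$ and $0<h(1)<1$. This gives (ii). Part (i) is proved at the end of Appendix C. ∎

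The case $b=1$ of part (i) is due to [GWB25].

## 4 Overview of Proof Ideas

**Coordinates That Follow the Core.** A core neuron taken alone is unstable at rate $\nu$, far above the true growth rate $\nu^2$. We therefore describe a neuron near the pole by its direction and log-distance as seen from the core. A neuron still on its way to the pole is described by a shift of its arrival time. In these coordinates the ring follows a Kuramoto-type equation, with errors that are small relative to the current fluctuation (Lemma 7).

**Sampling Noise Excites the Instability.** The unstable mode appears only after time $t_c$, so we must show that the initial noise reaches it. We construct one perturbation of the initial law that stays hidden in the core and is later released into the ring (Lemma 11). Its large response bounds the variance of the linearized fluctuation from below, and the Berry–Esseen theorem gives anti-concentration.

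**Contraction versus Volume.** The ring could lose its asymmetry by passing through clustered equilibria. Near the pole, the flow contracts pairwise distances once a conformal factor is removed. For $k=4$ it also preserves volume up to that factor and $e^{O(d)}$. Together these facts limit the time that the ring can spend in clustered states (Proposition 12).

## 5 Discussion

**Stability Conditions.** It is suggested in [GWB25, Section 5.5] that polynomial width requires the local stability matrix $J_{t,s}$ to be polynomially bounded for most neurons. Our models show otherwise. At $\nu_t=T^{-1/3}$, a constant fraction of the neurons lie in the core and have $\|J_{t,t_c}\|\asymp\exp(\int_{t_c}^t\mu)=\exp(\Theta(T^{1/3}))$. Theorem 1(a) still gives a polynomial bound at that time.

**Finite Data.** For fixed $d$ and $m$, the flow on $n$ samples converges to the population flow as $n\to\infty$. Theorem 1(b) therefore also rules out every bound of the form $\mathrm{poly}(d,t)(m^{-c}+n^{-c})$.

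**Scope.** The results are asymptotic in $d$, and do not conflict with the simulations of (1.1) at $d=32$. They concern the trajectory up to time $t_c+\nu_*T$, and do not say that the finite network ends with a worse loss. For $k\ge6$ and polynomial width, we prove only the lower bound $c(\log m/T)^{2/3}$.

## 6 Conclusion

For the misspecified models studied here, the mean-field limit follows a symmetric trajectory that is unstable, and a finite network leaves it after a delay set by $\log m$. Polynomial-width guarantees for these models will have to account for the broken symmetry. Extending Theorem 2 to $k\ge6$, and describing the network at later times, remain open.

## References

- [BGJ21] G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.
- [CB18] L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.
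- [CRBV20] Z. Chen, G. Rotskoff, J. Bruna, E. Vanden-Eijnden. A dynamical central limit theorem for shallow neural networks. *NeurIPS*, 2020.
- [GB26] M. Glasgow, J. Bruna. Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010.
- [GWB25] M. Glasgow, D. Wu, J. Bruna. Propagation of chaos in one-hidden-layer neural networks beyond logarithmic time. arXiv:2504.13110.
- [HC22] K. Hajjar, L. Chizat. On the symmetries in the dynamics of wide two-layer neural networks. arXiv:2211.08771.
- [HN16] D. Han-Kwan, T. Nguyen. Instabilities in the mean field limit. *J. Stat. Phys.*, 2016.
- [LMS21] M. Lipton, R. Mirollo, S. Strogatz. The Kuramoto model on a sphere: explaining its low-dimensional dynamics with group theory and hyperbolic geometry. *Chaos*, 2021.
- [MHD+23] A. Mahankali, J. HaoChen, K. Dong, M. Glasgow, T. Ma. Beyond NTK with vanilla gradient descent. arXiv:2306.16361.
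- [MMM19] S. Mei, T. Misiakiewicz, A. Montanari. Mean-field theory of two-layers neural networks: dimension-free bounds and kernel limit. *COLT*, 2019.
- [MMN18] S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. *PNAS*, 2018.
- [Nei87] A. Neishtadt. Persistence of stability loss for dynamical bifurcations I. *Differential Equations*, 1987.
- [WY26] Y. Wang, J. Yang. Identical mean-field predictions, exponentially different width requirements. arXiv:2612.44103.

## A Additional Related Works

**Upper bounds.** Polynomial width is known to suffice for certain misspecified quartic models with $k=2$, where training takes logarithmic time [MHD+23]. Uniform-in-time bounds hold when the loss decays quickly [CRBV20, GB26]. The polynomial bound of [GB26] needs the time integral of the root loss to be $O(\log d)$, whereas here it is at least of order $T$.

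**Instabilities.** Amplification of sampling noise near unstable equilibria was studied for Vlasov systems in [HN16]. In [WY26], two groups of neurons move against each other while their linear contributions cancel, as our core and ring do. The survival of the core is a delayed bifurcation in the sense of [Nei87].

**Borrowed ideas.** The Jacobian bound in (M1) below is a form of the self-concordance argument of [GWB25]. The quantity $\phi_{ij}$ in Appendix E is suggested by the conformal structure of the Kuramoto model on a sphere [LMS21].

## B Analysis of the Mean-Field Dynamics

### B.1 Notations

We choose small constants $a_*\gg\vartheta\gg\nu_*$ in this order, and then take $d$ large. The constants $c,C$ in the lemmas do not depend on these three. We write $o(1)$ for a quantity that falls below any prescribed constant, such as $\vartheta$, when $\nu_*$ is small and $d$ is large.

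All times satisfy $\nu_t\le2\nu_*$. Put $\nu_+=\max(\nu,0)$ and $\bar\nu=|\nu|+T^{-1/2}$. Let $t_0<t_1$ be the times at which $\nu$ equals
$$\nu_0=T^{-2/5}\qquad\text{and}\qquad \nu_1=(\sqrt{\log d}/T)^{1/3}.$$

Since $\sigma$ is even, we may flip the initial weights so that $\alpha_0\ge0$. Fix a small constant $r_*$ and put $\alpha_*=\sqrt{1-r_*^2}$. A particle *arrives* at the first time that $\alpha\ge\alpha_*$. The *far zone* is $-d^{-1/2}\le\alpha\le\alpha_*$. Define
$$\ell(\alpha)=(\alpha^2+1/d)^{1/2},\qquad\theta(\alpha)=\int_\alpha^{\alpha_*}\ell^{1-k}.$$
In the far zone, $1+\theta\asymp\ell^{2-k}$.

A particle has *label* $z=\theta(\alpha_0)$ and initial direction $\omega^0=y_0/|y_0|$, and these are independent. The density of $\alpha_0$ is at most $C\sqrt d\,e^{-d\alpha^2/4}$, so the law $\varrho$ of the label has density at most $C/T$.

Let $\bar W_t=W_{\rho_t}$. A mean-field characteristic $\bar w_t$ keeps its direction $\omega^0$. It obeys $\dot\alpha=\bar v_t(\alpha)$, or equivalently $\dot y=\lambda_t(|y|^2)y$, where $\bar v_t$ and $\lambda_t$ are polynomials with bounded coefficients. Characteristics keep their order in $\alpha$. Put $\mu_t=\lambda_t(0)$, and let $t_c$ be its first zero.

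### B.2 Bounds on the Velocity and on the Radii

**Lemma 4.** *We have $t_c/T\to\tau_c$, and the following hold.*

**(M1)** *In the far zone, $\bar v_t\ge c\ell^{k-1}-Cd^{-(k-1)/2}$ and $|\bar v_t|\le C|\alpha|\ell^{k-2}$. Along characteristics there, $\partial_z\theta(\bar\alpha_t)\asymp1$.*

**(M2)** *The arrived mass $P_t$ satisfies $P_0\le e^{-cd}$ and $\dot P_t\le C/T$. For $t\ge t_c/2$, also $\dot P_t\ge c/T$.*

**(M3)** *We have $\mu_t=q'(1)(P_t-p_c)+O(\nu_+^{3/2}+T^{-3/4})$. At each time, either $\lambda_t\le-c$ or $\lambda_t'\le-c$ on all of $[0,4r_*^2]$. If $|\nu_t|=o(1)$, the second alternative holds and $\lambda'_t(0)=-\beta+o(1)$.*

In particular, $\mu_t\asymp\nu_t$ up to an additive error $O(T^{-3/4})$.

**Proof.** By rotational invariance, on the sphere
$$\bar W_t(\alpha)=V(\alpha)-\mathbb E\,q\Big(\alpha\alpha'+\sqrt{(1-\alpha^2)(1-\alpha'^2)}\;\omega\cdot\omega'\Big).$$
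Here $\alpha'$ has its law under $\rho_t$, and $\omega'$ is an independent uniform direction, so $\mathbb E(\omega\cdot\omega')^{2i}=O(d^{-i})$. Also $\bar v_t=(1-\alpha^2)\bar W_t'$ and $\lambda_t(1-\alpha^2)=-\alpha\bar W_t'$.

Let $\iota_t=1/d+\int\alpha^2(1-\alpha^2)d\rho_t$. Expanding $q$ shows that $\bar v_t$ is odd, that its coefficient of $\alpha^{k-1-2i}$ is $O(d^{-i})$, and that
$$\bar W_t'(\alpha)=q'(\alpha)\big(h(\alpha)-P_t\big)+O(\iota_t\ell^{k-1}),\tag{B.1}$$
$$\mu_t=-V'(1)+\int\Big[\alpha q'(\alpha)-\frac{(1-\alpha^2)q''(\alpha)}{d-1}\Big]d\rho_t.\tag{B.2}$$
The error in (B.1) is a polynomial with coefficients $O(\iota_t)$.

We argue by continuity under the conditions $\iota_t\le\iota_0$, $P_t\le p_c+\iota_0$ and $t\le2\tau_cT$, for a small constant $\iota_0$. Choosing first $r_*$ and then $\iota_0$ small, (B.1) gives the alternative in (M3).

Fix $g_0\in(0,1)$ with $\mathbb P(|Z|\ge g_0)>(1+p_c)/2$. By (B.1) and Assumption M, $\bar v_t\asymp\alpha^{k-1}$ on $[g_0d^{-1/2},\alpha_*]$. This gives the velocity bounds in (M1). Since order is preserved, only particles with $\alpha_0\ge g_0d^{-1/2}$ have arrived. Next,
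$$\frac d{dt}\log\partial_z\theta(\bar\alpha_t)=\bar v_t'-(k-1)\frac{\alpha\bar v_t}{\ell^2}=O(\ell^{k-4}/d+\ell^k).$$
The right side is $O(1/T)$ when $|\alpha|\le d^{-1/2}$. Elsewhere it has bounded integral against $dt\asymp\ell^{1-k}d\alpha$. This proves (M1).

It follows that the arrival time is a bi-Lipschitz function of the label. Labels that arrive at times $\asymp T$ have $\alpha_0\asymp d^{-1/2}$, where the density of $\varrho$ is $\asymp1/T$. This gives (M2), once we know that $t_c\asymp T$.

Let $M(t)$ be the integral of $|y|^2$ over arrived particles. In the far zone the density of $\theta$ is at most $C/T$. Hence $\iota_t\le C\log d/d+M(t)$, and (B.2) gives
$$\mu_t=q'(1)(P_t-p_c)+O(1/T+M(t)).$$

Before $t_c$ we have $\lambda_t(s)\le-cs$. So $|y|^2\le C/(1+s)$ at time $s$ after arrival, and $M\le C\log T/T$. Along a characteristic that arrives,
$$\frac d{dt}\alpha^{2-k}=-k(k-2)q_k(b_k-P_t)+O(\iota_t+\alpha^2),$$
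and the error integrates to $O(T\log d/d)$. Grönwall's inequality, applied against (3.1), gives $P_t-p(t/T)\to0$ uniformly. Thus $t_c/T\to\tau_c$.

After $t_c$, add the condition $M\le\nu^{3/2}+T^{-3/4}$, which gives (M3). Lemma 5(i) below uses only (M2) and (M3). It yields $M\le C(\nu^2+\log T/T)$, so all the conditions hold strictly and persist. ∎

**Lemma 5 (Core and Ring).** *Let $r(t)\le2r_*$ be defined from an arrival time $t'$ on, with $r(t')\ge r_*/2$ unless $t'=0$. Suppose that*
$$\tfrac d{dt}\log r=\lambda_t(r^2)+o(1)(\nu_++r^2)+O(T^{-3/4}).$$

*(i) With $s=t-t'$, we have $r^2\le C\big(\nu_++T^{-3/4}+(1+s)^{-1}\big)$. If $s\ge C\nu_+T$, then also $r\le Ce^{-c\bar\nu s}$.*

*(ii) Let $\nu_t\ge\nu_0/2$ and $R_t=\sqrt{\mu_t/\beta}$. There is an interval $I_t\subset[0,t]$, extending a length $\asymp\nu T$ on each side of $t_c$, with these properties. If $t'\in I_t$, then $r=(1+o(1))R_t$. If $t'$ is farther than $o(\nu T)$ from $I_t$, then $r\le T^{-3}$. Both statements hold at all times within $\nu T/\sqrt{\log d}$ of $t$.*

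**Proof.** Write $\frac d{dt}\log r=\tilde\mu-\tilde\beta r^2$, with $\tilde\beta\asymp1$ and with $\tilde\mu\asymp\nu$ up to $O(T^{-3/4})$. Then
$$r(t)^{-2}=r(t')^{-2}e^{-2\int_{t'}^t\tilde\mu}+2\int_{t'}^t\tilde\beta_u\,e^{-2\int_u^t\tilde\mu}\,du.\tag{B.3}$$
The first bound in (i) follows from $\tilde\mu\le C(\nu_++T^{-3/4})$. For $s\ge C\nu_+T$ we have
$$\int_{t'}^t\tilde\mu\le-c(|\nu_t|s+s^2/T)+CT^{-3/4}s\le C-c\bar\nu s,$$
which gives the second.

For (ii), put $\Psi(u)=\int_{t_c}^u\mu$. Near $t_c$ we may take $\tilde\mu=\mu+o(\nu_+)+O(T^{-3/4})$. So for $u\ge t-C\nu T$,
$$\int_u^t\tilde\mu=\Psi(t)-\Psi(u)+o(\nu^2T).$$
Let $I_t=\{u:\Psi(u)\le(1-\eta)\Psi(t)\}$, where $\eta=o(1)$ is much larger than the other $o(1)$ terms and than $1/\sqrt{\log d}$. Note that $\Psi(t)\asymp\nu^2T\ge cT^{1/5}$.

If $t'\in I_t$, then the first term of (B.3) and the part $u\in I_t$ of the integral are negligible. The remaining $u$ lie within $C\eta\nu T$ of $t$. There $\tilde\mu=(1+o(1))\mu_t$ and $\tilde\beta=\beta+o(1)$, so $r=(1+o(1))R_t$.

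If $\Psi(t')\ge(1+\eta)\Psi(t)$, then $r\le Ce^{-c\eta\nu^2T}$, using (i) for earlier arrivals. All other $t'$ lie within $C\eta\nu T$ of $I_t$. Moving $t$ by $\nu T/\sqrt{\log d}$ affects none of these estimates. ∎

## C Dynamics of the Perturbation

### C.1 Notations

**Norms.** Consider polynomials $G(w)=\sum_i\kappa_i(u_i\cdot w)^{l_i}$ with unit vectors $u_i$ and even $l_i\in[k,K]$. Let $\|G\|_*$ be the infimum of $\sum_i|\kappa_i|$ over such representations, and write $O_*$ for errors in this norm. Let $\|G\|_\infty$ be the supremum over the unit ball. Then $\|G\|_\infty\le\|G\|_*\le d^C\|G\|_\infty$. By polarization, all derivatives of $G$ on the ball are $O(\|G\|_\infty)$.

Put $Q(u)=q(u\cdot\,)$. The map $Q$ has bounded derivatives in $\|\cdot\|_*$. Near $e$ we use $y$ as a coordinate and write
$$Q(y)=Q(0)+Q_1[y]+Q_2[yy^\top]+O_*(|y|^3),$$
$$Q_1[b](w)=q'(\alpha)\,b\cdot w,\qquad Q_2[A](w)=\tfrac12q''(\alpha)\,w^\top Aw-\tfrac12\alpha q'(\alpha)\operatorname{tr}A .$$

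Let $g(y)$ be the $y$-component of $P_w\nabla G(w)$. For $G=Q_1[b]$ we have $g(0)=q'(1)b$. For $G=Q_2[A]$ we have $g(0)=0$. If also $\operatorname{tr}A=0$, then $\nabla g(0)=q''(1)A$ and $\|G\|_\infty\le C\|A\|_{\rm op}$.

**Systems.** A law $\pi$ of initial weights is *$\epsilon$-regular* if, for every interval $J$ of labels and every unit vector $u$,
$$|\pi(z\in J)-\varrho(J)|\le\epsilon,\qquad \mathbb E\big[|\sqrt d\,u\cdot\omega^0|^{2k};z\in J\big]\le C\varrho(J)+\epsilon .$$

A *system* consists of such a law, with $\epsilon\le T^{-4}$, and a continuous path $G_t$. Its particles $w_t$ follow the potential $\bar W_t+G_t$. Its *input* is
$$n_t=-G_t-\mathbb E\big[Q(w_t)-Q(\bar w_t)\big].$$
Its *core* $w_o$ is the trajectory started at $e$, with coordinate $y_o$. Put
$$U=|y_o|,\qquad \delta_t=\epsilon+\frac1T\int_0^t\|G\|_* .$$

The system is *tame* if $\|G_t\|_*\le\hat\nu^{7/4}$ and $U_t\le\hat\nu^{5/4}$, where $\hat\nu=\max(\nu_t,1/T)$. In that case $\delta_t\le C(\nu_+^{11/4}+T^{-7/4})$.

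**The finite network.** It is the system with $\pi=\hat\rho^m_0$ and $G_t=W_{\hat\rho^m_t}-\bar W_t$, and it satisfies $\mathcal E_t\le C\|G_t\|_*$. Its input is the sampling error
$$n_t=\mathbb E\,Q(\bar w_t)-\int Q\,d\rho_t .$$
With probability $1-C/d$, it is $\epsilon$-regular and $\sup_t\|n_t\|_*\le\epsilon$, for $\epsilon=d^Cm^{-1/2}$.

Indeed, the first regularity condition follows from the Dvoretzky–Kiefer–Wolfowitz inequality. The second follows from Kolmogorov's maximal inequality for the tensors $(\omega^0)^{\otimes2k}$, sorted by label. For the input, use $\sup_t|n_t|^2\le|n_0|^2+\int(|n|^2+|\dot n|^2)$ on each coefficient, followed by Markov's inequality.

### C.2 Particles Away from the Pole

For each particle define
$$\Gamma_t=d^{(k-1)/2}\sup_{|w|\le1}\big(|\nabla G_t(w)|-C\|G_t\|_*|w-\omega^0|^{k-1}\big)_+,\qquad S_t=\int_0^t(\|G\|_*+\Gamma).$$
For an optimal representation of $G_t$ we have $\Gamma_t\le C\sum_i|\kappa_i||\sqrt d\,u_i\cdot\omega^0|^{k-1}$. Writing $\bar S=\int_0^t\|G\|_*$, regularity gives
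$$\mathbb E[S_t^2;z\in J]\le C\bar S^2(|J|/T+\epsilon).\tag{C.1}$$

A particle is *lost* if $S$ reaches $c_1T$ before it arrives, where $c_1$ is a small constant. Let $\mathcal N$ be the set of particles that have arrived without being lost. For such a particle, let $\tilde y=\tilde r\omega^0$ be the mean-field characteristic with the same arrival time and direction $\omega^0$. For arrivals at time $0$, take the particle's own characteristic.

**Lemma 6.** *In a tame system, the lost particles have mass at most $C\delta_t$. For any interval in $[0,t]$, the particles that arrive in it and those whose characteristics arrive in it differ by a set of mass at most $C\delta_t$. Moreover,*
$$-G_t=n_t+\mathbb E[Q(y)-Q(\tilde y);\mathcal N]+O_*(\delta_t).\tag{C.2}$$

**Proof.** The first claim follows from (C.1) and Markov's inequality.

Take a particle that is not lost and has not arrived, and let $\omega=y/|y|$. Let $\hat z$ be the label of the characteristic that currently has the same $\alpha$. We freeze $\hat z$ at arrival. While the particle is in the far zone and $|\omega-\omega^0|\le\ell$,
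$$|\nabla G(w)|\le C\ell^{k-1}\|G\|_*+d^{-(k-1)/2}\Gamma .\tag{C.3}$$
By (M1), $|\dot{\hat z}|\le C|\nabla G|/\ell^{k-1}$, so $|\hat z-z|\le CS_t$. For small $c_1$, this and the bound on $|\bar v|$ keep $\alpha>-d^{-1/2}$.

We also have $\dot\alpha\ge c\ell^{k-1}-Cd^{-(k-1)/2}(1+\Gamma)$. Integrating gives $\ell_s\le C\ell_t$ for $s\le t$, and $\int_0^t\ell^{k-1}\le C\ell_t$. Since $|\dot\omega|\le C|\nabla G|$, we obtain
$$|\omega-\omega^0|\le o(1)\ell_t+Cc_1d^{-1/2}<\ell_t .$$
Hence (C.3) holds until arrival. It also gives
$$|\omega-\omega^0|\le C\min(1,\ell_t^{k-1}\bar S)+Cd^{-(k-1)/2}S_t.\tag{C.4}$$

Fix a threshold $z_0$. Apply (C.1) and Chebyshev's inequality on the dyadic ranges $|z-z_0|\asymp2^i\bar S$. This gives $\pi(|z-z_0|\le CS_t)\le C\delta_t$. So $z$ and $\hat z$ lie on different sides of $z_0$ only on a set of mass $C\delta_t$, which proves the second claim.

Integrating over $z_0$ shows that, for every bounded $\varphi$ of bounded variation,
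$$\mathbb E|\varphi(\hat z)-\varphi(z)|+\Big|\mathbb E\varphi(z)-\int\varphi\,d\varrho\Big|\le C\delta_t\|\varphi\|_{BV}.$$
Apply this to the polar angle at time $t$, which is monotone in the label. Replacing $z$ by $\hat z$ in $\mathbb E\,Q(\bar w_t)$ then costs $O_*(\delta_t)$.

Apply it also to the first term of (C.4). The integral of that term over the far zone is at most $C\bar ST^{-1}\int\ell^{k-1}d\theta\le C\delta_t$. So the particles that have not arrived contribute $O_*(\delta_t)$, and (C.2) follows. ∎

### C.3 Particles Near the Pole

For a particle in $\mathcal N$, write $y=y_o+r\omega$ with $|\omega|=1$. Subtracting the equation of the core and expanding gives
$$\tfrac d{dt}\log r=\lambda(r^2)+\omega^\top\nabla g(0)\omega+O\big((r+U)(U+\|G\|_\infty)\big),\tag{C.5}$$
$$\dot\omega=P_\omega\Big[\frac{\lambda(r^2)-\lambda(0)}r\,y_o+\nabla g(0)\omega\Big]+O\big(U^2+(r+U)\|G\|_\infty\big).\tag{C.6}$$

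**Moments.** In a tame system, $r$ stays below $2r_*$, and Lemma 5 applies to both $r$ and $\tilde r$. By Lemma 6, we may integrate its bounds against the arrival law (M2) at a cost $C\delta$. For old particles we use the geometric mean of the two bounds in Lemma 5(i). This gives
$$\mathbb E[r+\tilde r;\mathcal N]\le C(\bar M+\delta),\qquad \bar M:=\nu_+^{3/2}+\bar\nu^{-3/4}/T.$$

For $\nu\ge\nu_0/2$, the *ring* $\mathcal R$ is the set of particles of $\mathcal N$ that arrived during $I_t$. Its mass $p_{\mathcal R}$ is $\asymp\nu$. For $i=1,2$ and every unit vector $u$,
$$\begin{gathered}\mathbb E[(r+\tilde r)^i;\mathcal N\setminus\mathcal R]=o(\nu^{1+i/2}),\qquad\mathbb E[(r+\tilde r)^3;\mathcal N]\le C\nu^{5/2},\\ \mathbb E[(u\cdot\omega^0)^2;\mathcal R]=o(\nu).\end{gathered}\tag{C.7}$$
The last bound holds because $\mathcal R$ is an interval of labels, up to mass $C\delta$.

**Amplitude.** Let $a_t$ be the supremum of $|\omega-\omega^0|+|\log(r/\tilde r)|$ over times up to $t$ and over particles not yet lost, truncated at $1$. The second term is omitted before arrival. Then $|r\omega-\tilde y|\le Ca(r+\tilde r)$.

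At arrival, both terms jump by $O(U)$. When $\lambda'\le0$, the drift $\lambda(r^2)-\lambda(\tilde r^2)$ decreases $|\log(r/\tilde r)|$. When $\lambda\le-c$, the radii decay exponentially, so this drift costs only a bounded factor. Therefore
$$a_t\le Ca_s+C\sup_{[s,t]}U+C\int_s^t\|G\|_\infty+C\sup_{\mathcal N}\int_s^t(r+U)U.\tag{C.8}$$
Integrals involving $r$ run only over times after arrival. If $s\ge t_c$, the coefficient of $a_s$ is $1$.

**Inputs.** We allow $n_t=\xi\mathfrak n_t+O_*(\epsilon)$, where $0\le\xi\le T^{-4}$ and $\|\mathfrak n_t\|_*\le C$. For the finite network, $\xi=0$. If $\xi>0$, we require that for some unit vector $v\perp e$ and all $\nu\ge T^{-1/2}$,
$$\begin{gathered}\mathfrak n_t=Q_1[\varsigma_tv]+O_*(\nu^{3/2}),\qquad|\varsigma_t|\le C\nu^{1/2},\qquad|\dot\varsigma_t|\le C\nu^{3/2},\\ \varsigma_t=(1+o(1))R_t\ \text{ for }t\ge t_1.\end{gathered}\tag{C.9}$$

For $\nu\ge\nu_0/2$, define the total size of the fluctuation by
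$$H=a+\frac\xi\nu+\frac\delta{\vartheta\nu^2}.$$
In a tame system $H\le2$.

Starting from $t_1$, divide time into *windows* $[t_n,t_{n+1}]$ with $t_{n+1}=t_n+\nu_{t_n}^{-2}$. On each window, freeze $\mathcal R$ and $R$ at their values at $t_n$, and put
$$X=\mathbb E[\omega-\omega^0;\mathcal R]+\xi v,\qquad Y=\mathbb E[\omega\omega^\top-\omega^0\omega^{0\top};\mathcal R].$$

**Lemma 7 (Error Dynamics).** *The following hold in a tame system.*

*(a) With $\langle n\rangle_t=\|n_t\|_*+\int_0^te^{-c(t-s)}\|n_s\|_*ds$, we have*
$$U+\|G\|_*\le C(\langle n\rangle+\bar Ma+\delta).$$

*(b) For $t\ge t_0$, we have $U\le C\nu^{3/2}H$ and $\|G\|_*\le C\nu^2H$.*

*(c) For $t\ge t_1$,*
$$y_o=-\frac R{p_c}X+O(\vartheta\nu^{3/2}H),\qquad G=-R^2Q_2[Y]+O_*(\vartheta\nu^2H),$$
*and every ring particle satisfies*
$$\dot\omega=R^2P_\omega\Big[\frac\beta{p_c}X-q''(1)Y\omega\Big]+O(\vartheta\nu^2H).$$

**Proof.** (a) By (C.2),
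$$-G=\pi(\mathcal N)\,Q_1[y_o]+O_*\big(\|n\|_*+\bar Ma+\delta+o(U)\big).$$
The core obeys $\dot y_o=\lambda(U^2)y_o+g(y_o)$. By (M3), $q'(1)\pi(\mathcal N)-\mu_t=V'(1)+o(1)$, which is positive. Hence
$$\dot U\le-cU+C(\|n\|_*+\bar Ma+\delta).$$
Now integrate. The quantities $a$, $\delta$ and $\nu_+$ are nondecreasing, and $\bar\nu$ changes by a bounded factor over times of length $T^{1/2}$.

(b) For $\nu\ge\nu_0/2$, part (a) gives $U+\|G\|_*\le C\nu^{3/2}H$. Define
$$D=\mathbb E[y-\tilde y;\mathcal N]+\xi\varsigma v,\qquad \Sigma=\mathbb E[r^2\omega\omega^\top-\tilde y\tilde y^\top;\mathcal R].$$
Expand (C.2) to second order. By (C.7), the third-order terms and the second-order terms containing $y_o$ are $O_*(\nu^{5/2}H)$. The second-order terms from $\mathcal N\setminus\mathcal R$ are $o(\nu^2)H$. Thus
$$-G=Q_1[D]+Q_2[\Sigma]+O_*(\vartheta\nu^2H).\tag{C.10}$$
In particular $g(0)=-q'(1)D+O(\vartheta\nu^2H)$.

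We now differentiate $D$. There are three contributions.

- The mean-field velocity and $\xi\dot\varsigma$ contribute $O(\nu^{5/2}H)$. Here we use (C.7) and the fact that $y\mapsto\lambda(|y|^2)y$ has derivative $O(\nu+|y|^2)$.
- The perturbation contributes $\pi(\mathcal N)g(0)+O(\nu^3H)$.
- New arrivals contribute at most $C(1/T+\delta)H=o(\nu^2)H$ per unit of time, by Lemma 6.

So $D$ relaxes at the rate $q'(1)\pi(\mathcal N)\ge c$ under a forcing $O(\vartheta\nu^2H)$. Integrate from the time at which $\nu$ had half its present value. Over this period $H_s\le4H_t$, and the initial term is damped by $e^{-c\nu T}$. We obtain $|D|\le C\vartheta\nu^2H$. Since $\|Q_2[\Sigma]\|_*\le C\nu^2a$, (C.10) gives (b).

(c) On the ring, (C.5) and (b) show that $|\log(r/\tilde r)|$ contracts at rate $c\nu$ under a forcing $O(\nu^2H)$. Integrating over the preceding time $\nu^{-3/2}$ gives $|\log(r/\tilde r)|=o(H)$. Hence $\Sigma=R^2Y+o(\nu^2H)$ in trace norm, and
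$$D=p_cy_o+RX+o(\nu^{3/2}H).$$
The bound on $D$ and (C.10) give the first two formulas. Substituting them in (C.6) gives the third. ∎

### C.4 The Upper Bound

**Proposition 8.** *A system with $\sup_t\|n_t\|_*\le\epsilon$ is tame and satisfies*
$$a_t+U_t+\|G_t\|_*\le CT\epsilon\,e^{CT\nu_+^3}.$$
*The same bound holds for $H_t$ when $t\ge t_0$.*

**Proof.** We work up to the first time that tameness fails.

For $t\le t_0$, put $A=a+T\delta$. Lemma 7(a) and (C.8) give
$$A_t\le CT\epsilon+o(A_t)+C\int_0^t(\bar M+1/T)A.$$
Since $\int_0^{t_0}\bar M\le C$, Grönwall's inequality gives $A\le CT\epsilon$. Thus $U+\|G\|_*\le CT\epsilon\le CT^{-3}$.

For $t_0\le s\le t$, insert Lemma 7(b) in (C.8). By Lemma 5(i), $r\le C\sqrt\nu$ except during a time $C/\nu$ after arrival. That period, the term $\sup U$, and the growth of $\delta/(\vartheta\nu^2)$ together contribute $o(1)\sup_{[s,t]}H$. The other terms contribute $C\int_s^t\nu^2H$. Grönwall's inequality gives
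$$H_t\le CH_s\exp\Big(C\int_s^t\nu^2\Big).\tag{C.11}$$
This derivation of (C.11) is also valid when $\xi>0$.

Finally, $H\le2$ and Lemma 7(b) give $U\le C\nu^{3/2}$ and $\|G\|_*\le C\nu^2$. So the tameness inequalities hold strictly at all times, and they never fail. ∎

**Proof of Theorem 1(a).** Apply Proposition 8 to the finite network. ∎

**Proof of Corollary 3(i).** Here $h\equiv b\in(0,1]$, and $p(\tau)<b$ by (3.1). Let constants depend on $\tau$, and choose $p'\in(p(\tau),b)$.

Run the proof of Lemma 4 under the conditions $P_t\le p'$ and $t\le\tau T$. It gives (M1), $\dot P_t\le C/T$, and $\lambda_t\le-c$ near the pole throughout. So all radii decay exponentially after arrival. Lemmas 6 and 7(a) then hold with $\hat\nu=\bar M=1/T$, and the first step of Proposition 8 applies on all of $[0,\tau T]$. ∎

## D Proof of the Lower Bound

### D.1 An Expanding Cone

Let $x_n=|X|/\nu$ and $H_n=H$, both evaluated at $t_n$. Note that $x_n\le CH_n$. We say that step $n$ is *in the cone* if $x_n\ge\sqrt{a_*}\,H_n$.

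**Lemma 9.** *There is a constant $c_0>0$ such that, if a tame system has $a\le a_*$ on window $n$, then*
$$x_{n+1}\ge(1+2c_0)x_n-Ca_*H_n,\qquad H_{n+1}\le(1+Ca_*)H_n+Cx_n .$$
*Consequently, if step $n$ is in the cone, then so is step $n+1$, and $x_{n+1}\ge(1+c_0)x_n$. Otherwise $H_{n+1}\le(1+C\sqrt{a_*})H_n$.*

**Proof.** By (C.11), $H\le CH_n$ on the window. By (C.7) and Cauchy–Schwarz,
$$\|Y\|_{\rm op}\le C\nu(\vartheta+a)a,\qquad \big\|\mathbb E[\omega\omega^\top;\mathcal R]\big\|_{\rm op}\le Ca_*\nu.$$
Lemma 7(c) then gives $\|G\|_\infty\le Ca_*\nu^2H_n$ and
$$\dot X=\frac{\beta R^2p_{\mathcal R}}{p_c}\,X+O(a_*\nu^3H_n).$$
The coefficient of $X$ is $\asymp\nu^2$, and the window has length $\nu^{-2}$. Passing to the next window changes the ring by a mass $o(\nu)$ and changes $\nu$ by a factor $1+o(1)$. This proves the first inequality.

The same equation and Lemma 7(c) give $U\le C\nu^{3/2}(x_n+a_*H_n)$ on the window. There $\int(r+U)\le C\nu^{-3/2}$ for every particle, so (C.8) gives the second inequality. The consequences follow for small $a_*$. ∎

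### D.2 The Linear Response

Let $N=\lceil C_1\log d\rceil$ for a large constant $C_1$. In this subsection all times lie in $[0,t_N]$, so that $T\nu^3\le CC_1\log d$. Exponents in $d^C$ may depend on $C_1$, but those written $d^{C_0}$ do not.

**Lemma 10.** *There is a deterministic linear map $n\mapsto(G^\circ,y^\circ)$, equivariant under the orthogonal maps fixing $e$, with the following properties.*

*(i) Fix $d$ and let $\xi\to0$. The system with $\pi=\rho_0$ and $G=\xi G^\circ$ has input $\xi n+O_d(\xi^2)$ and core $\xi y^\circ+O_d(\xi^2)$.*

*(ii) We have $|y^\circ(t_N)|\le d^C\sup_t\|n_t\|_*$.*

*(iii) If $n$ is the sampling error of the finite network, then $|y_o(t_N)-y^\circ(t_N)|\le d^C/m$ with probability $1-C/d$.*

**Proof.** Regard $G$ and $y_o$ as independent paths with $y_o(0)=0$, and put $\Delta=\sup_t(\|G\|_*+|\dot y_o|)$. Describe a particle by $(\alpha,\omega)$ until its characteristic arrives, and by $(\log r,\omega)$ afterwards.

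If $u$ denotes the full velocity field in the coordinate $y$, then
$$\frac1r\frac d{dt}(r\omega)=\int_0^1\nabla u(y_o+sr\omega)\,\omega\,ds.$$
So in both charts the equations have bounded first and second derivatives in the state and in $(G,y_o)$.

The propagator of the linearized state equation is bounded by $d^C$ in the first chart, by (M1). In the second chart it equals $1$ for $\omega$ and $\exp(2\int\bar r^2\lambda')\le C$ for $\log r$, where $\bar r$ is the radius of the characteristic. Duhamel's formula therefore gives, for $\Delta\le d^{-C}$,
$$Q(w_t)-Q(\bar w_t)=\int_0^t\mathcal K_{t,s}(w_0)[G_s,\dot y_o(s)]\,ds+O_*(d^C\Delta^2).$$
The kernel $\mathcal K_{t,s}$ is bounded by $d^C$ and is $d^C$-Lipschitz in $t\ge s$.

Let $\bar{\mathcal K}$ be its average under $\rho_0$. Define $(G^\circ,y^\circ)$ as the solution of the linear Volterra system
$$\dot y^\circ=\mu_ty^\circ+g_t^\circ(0),\qquad y^\circ(0)=0,\qquad-G^\circ_t=n_t+\int_0^t\bar{\mathcal K}_{t,s}[G^\circ_s,\dot y^\circ_s]\,ds .$$
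This map is equivariant and satisfies (i). Proposition 8, applied to the system in (i), gives (ii).

For the finite network, $\Delta\le d^Cm^{-1/2}$ by Proposition 8. The empirical average of $\mathcal K$ is within $d^Cm^{-1/2}$ of $\bar{\mathcal K}$ in $L^2(ds)$, uniformly in $t$, by the argument used for $n_t$ in Section C.1.

The core satisfies the first linear equation up to $O(d^C/m)$. We remove this error by adding to $G_t$ a term $Q_1[b_t]$ of the same size. The resulting pair solves the linear system exactly, with input $n+O_*(d^C/m)$. Now (ii) gives (iii). ∎

**Lemma 11 (A Perturbation That Is Amplified).** *Fix a unit vector $v\perp e$. There is a function $\psi$ with $\int\psi\,d\rho_0=0$ and $\int\psi^2d\rho_0\le CdT$ such that the response to $\mathfrak n_t=\int Q(\bar w_t)\,\psi\,d\rho_0$ satisfies*
$$|v\cdot y^\circ(t_N)|\ge T^{-1}(1+c_0)^N .$$

**Proof.** *Step 1: two groups of labels.* Let $t_1'=t_1-\nu_1^{-5/4}$. On arrived labels, the mean-field log-radius at time $t_1'$ is monotone and $C$-Lipschitz in the label. By Lemma 5(ii), there is thus a label interval $B$ of length $c$ whose radii at $t_1'$ lie in $[T^{-2},T^{-1}]$. These labels arrive at a time $t_c-\Theta(\nu_1T)$.

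Their radii are $O(1/T)$ on $[t_c,t_1']$. By (B.3) started at $t_1'$, they equal $(1+o(1))R_t$ for $t\ge t_1$.

Let $B'$ be a label interval of length $c$ that arrives at time $t_c-L$, where $L=\nu_1T\log d$. By Lemma 5(i), its radii are negligible on $[t_c,t_N]$. For both groups, these facts and Lemma 5(i) give
$$\int^{t_1}\bar r\,dt\le C\nu_1^{-3/4},\tag{D.1}$$
where the integral starts at arrival. Set
$$\psi=(d-1)(v\cdot\omega^0)\Big(\frac{\mathbf 1_B}{\varrho(B)}-\frac{\mathbf 1_{B'}}{\varrho(B')}\Big).$$

*Step 2: the input.* A label at height $\alpha$ and radius $r$ contributes
$$(d-1)\,\mathbb E_\omega\big[(v\cdot\omega)Q(\alpha e+r\omega)\big]=\frac{d-1}{d-2}\,\mathbb E_\omega\,DQ(\alpha e+r\omega)[rP_\omega v],$$
by integration by parts on the sphere. This expression vanishes at $\alpha=0$ and is Lipschitz in the polar angle for $\|\cdot\|_*$. It is odd in $r$, and equals $Q_1[rv]+O_*(r^3)$. Hence $\mathfrak n$ satisfies (C.9).

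While both groups are in the far zone, their values of $\theta$ differ by $O(L)$. So $\|\mathfrak n\|_*\le C\min(\ell,L\ell^{k-1})$, where $\ell$ belongs to $B'$. Between the two arrivals, $\|\mathfrak n\|_*\le C(\ell+\bar r)$, with $\ell$ from $B$ and $\bar r$ from $B'$. At time $s$ before arrival, $\ell\asymp(1+s)^{-1/(k-2)}$. Since $L^{1/(k-2)}\ge d^{1/3}$, we obtain
$$\int_0^{t_1}\|\mathfrak n\|_*\le CL^{1-1/(k-2)}+C\nu_1^{-3/4}\le\nu_1T\,d^{-1/4}.\tag{D.2}$$

*Step 3: the response is small until $t_1$.* Consider the system of Lemma 10(i), with $\xi\to0$ and $\epsilon=\xi^{3/2}$. It is tame. The path $G^\circ$ depends linearly and equivariantly on $v$, so on the sphere
$$G=\varphi_t(\alpha)\,v\cdot y/|y|$$
for a scalar function $\varphi_t$.

This form has two consequences. First, $\nabla g(0)=0$. Second, in the far zone $|\varphi_t(\alpha)|\le C\,\mathbb E_\omega|\nabla G|\le C\ell^{k-1}\|G\|_*$, and the same bound holds for $|\dot\omega|$. With $E=U+\|G\|_*$, (C.8) therefore improves to
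$$a_t\le C\sup_{s\le t}E_s+C\sup_{\mathcal N}\int_0^t rE+O_d(\xi^2).$$

Insert $E\le C(\xi\langle\mathfrak n\rangle+\bar Ma+\delta)$ from Lemma 7(a). For $t\le t_1$, Lemma 5(i) gives, for every particle,
$$\int r\le CT^{5/8},\qquad\int r\bar Ma\le o(a_t)+C\int\nu_+^2a,\qquad\int r\langle\mathfrak n\rangle\le C\nu_1^{-3/4}.$$
For the last bound, split the integral at the arrival of $B$. Before that time $\bar\nu\ge c\nu_1$, so $\int r\le C\nu_1^{-3/4}$. After it, use (D.1).

We also have $\int_0^{t_1}\bar M\le T^{1/5}$. With (D.2), Grönwall's inequality gives, at time $t_1$,
$$a\le Ce^{C\sqrt{\log d}}\big(\xi T^{1/4}+T^{5/8}\delta\big),\qquad\delta\le C\big(\xi\nu_1d^{-1/4}+T^{-4/5}a\big).$$
Since $T\ge d$, these imply $\delta\le\xi\nu_1d^{-1/5}$ and $a\le\xi T^{7/24}=o(\xi/\nu_1)$.

*Step 4: growth.* It follows that $x_1$ and $H_1$ both equal $(1+o(1))\xi/\nu_1$, so step $1$ is in the cone. Lemmas 9 and 7(c) give
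$$|y_o(t_N)|\ge c\nu^{3/2}x_N\ge\xi T^{-1}(1+c_0)^N.$$
By equivariance, $y^\circ$ is parallel to $v$. Divide by $\xi$ and let $\xi\to0$. ∎

### D.3 Proof of Theorem 1(b)

**The network enters the cone.** Let $\Xi(w_0)$ be the value of $v\cdot y^\circ(t_N)$ for the input $t\mapsto Q(\bar w_t)$, where $\bar w$ starts at $w_0$. By Lemma 10(ii), $|\Xi|\le d^C$. By Lemma 11 and Cauchy–Schwarz, its standard deviation is at least $d^{-C_0}(1+c_0)^N$.

By linearity, the response to the sampling error is $\frac1m\sum_j\Xi(w_j(0))-\int\Xi\,d\rho_0$. The Berry–Esseen theorem and Lemma 10(iii) show that, for $m\ge d^C$ and with probability $1-C/d$,
$$U_{t_N}\ge d^{-C_0-2}(1+c_0)^Nm^{-1/2}.$$

Proposition 8 gives $a\le a_*$ up to $t_N$, and $H_1\le d^{C_0}m^{-1/2}$. If no step before $N$ were in the cone, Lemma 9 would give
$$U_{t_N}\le H_N\le d^{C_0}(1+c_0/2)^Nm^{-1/2}.$$
For large $C_1$ this is a contradiction.

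**Growth to constant size.** By (C.11), $H\le C_2H_n$ on window $n$, for some constant $C_2$. Let $n_*$ be the first step with $H_n\ge a_*/C_2$, and put $t_*=t_{n_*}$. Then $a\le a_*$ up to $t_*$.

On entering the cone, $x_n\ge\sqrt{a_*}\,\epsilon\ge1/m$, and afterwards $x_n$ grows geometrically. Hence $n_*\le C\log m$, and so $T\nu_{t_*}^3\le C\log m$. For $m\le e^{cT}$ with $c$ small, this gives $\nu_{t_*}\le\nu_*$. Proposition 8 gives $T\nu_{t_*}^3\ge c\log m$.

Summing the recursion of Lemma 9 gives
$$H_{n_*}\le(1+C\sqrt{a_*})^{n_*}H_1+Cx_{n_*}\le m^{-1/4}+Cx_{n_*}.$$
Thus $x_{n_*}\ge ca_*$. Let $\bar X$ and $\bar Y$ be the averages of $\omega$ and $\omega\omega^\top$ over the ring, and let $\mathsf C=\bar Y-\bar X\bar X^\top$. By (C.7), at time $t_*$,
$$ca_*\le|\bar X|\le2a_*,\qquad\|\mathsf C\|_{\rm op}\le3a_*^2.\tag{D.3}$$
The two upper bounds hold throughout $[t_1,t_*]$.

**From weights to predictions.** Let $f$ be invariant, and put
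$$\Theta(w)=\mathbb E_x\big[(f_{\hat\rho^m_t}-f)(x)\,\sigma(w\cdot x)\big].$$
This function equals $-G_t$ plus an invariant function. On a great circle it is a trigonometric polynomial of degree at most $K$, bounded by $C\|f_{\hat\rho_t^m}-f\|$. Its second derivative obeys the same bound, by Bernstein's inequality.

By Lemma 7(c), its second derivative at $e$ in a unit direction $u\perp e$ is
$$q''(1)R^2\,u^\top Yu+O(\vartheta\nu^2)+(\text{a term independent of }u).$$
For $u=\bar X/|\bar X|$ we have $u^\top Yu\ge p_{\mathcal R}(|\bar X|^2-o(1))$. Since $Y$ is traceless, some other $u$ has $u^\top Yu\le0$. Subtracting gives
$$\mathcal A_t\ge c\,\nu_t^2\,(|\bar X|^2-C\vartheta)\qquad\text{for }t\ge t_1.\tag{D.4}$$
Together with (D.3), this proves Theorem 1(b). ∎

## E Persistence of the Broken Symmetry

In this appendix $k=4$, so $T=d$. We study the finite network, whose potential $W=\bar W+G$ has $\|W\|_*\le C$. For $t\ge t_1$ we have $U\le C\nu^{3/2}$ and $\|G\|_*\le C\nu^2$. Before $t_1$, both are at most $d^{-10}$.

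Call the ring *spread* if $\|\mathsf C\|_{\rm op}\le10^{-3}$ and $|\bar X|^2\le2/3$.

**Proposition 12 (Clustered States Are Rare).** *Fix $\eta>0$. With probability $1-C/d$ the following holds. If the ring is spread throughout $[t_1,t]$, then the times $s\in[t_1,t]$ with $\nu_s\ge\nu_t/2$ and $\|\mathsf C_s\|_F\ge\eta$ have total length at most $C\eta^{-2}\nu_t^{-2}$.*

### E.1 Three Lemmas

Define
$$\gamma_j=w_j\cdot\nabla W(w_j),\qquad L_j(t)=\int_0^t\gamma_j,\qquad\phi_{ij}=\log|w_i-w_j|^2+L_i+L_j .$$
Let $u=(w_i-w_j)/|w_i-w_j|$ and $u_0=u\cdot e$. Since $\dot w_j=\nabla W(w_j)-\gamma_jw_j$, direct differentiation shows that $\dot\phi_{ij}$ is twice the average of $\nabla^2W[u,u]$ along the chord from $w_i$ to $w_j$. Let $B_{ij}$ be the average along that chord of
$$B(w)=u_0^2+\mathbb E_l\,q''(w\cdot w_l)(y_l\cdot u)^2 .$$

**Lemma 13 (Contraction).** *If $t\ge t_1$ and two trajectories are within $C\sqrt\nu$ of $e$, then*
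$$|\dot\phi_{ij}|\le CB_{ij},\qquad\dot\phi_{ij}\le-cB_{ij}+C|\dot w_i|^2+C\gamma_i^2|w_i-w_j|^2 .$$

**Proof.** Fix $w$ on the chord and put $\mathsf q_l=q''(w\cdot w_l)\ge0$. By Appendix C, a mass $p_c+o(1)$ of the neurons lies within $o(1)$ of $e$. All but $o(1)$ of the rest have $\alpha_l=o(1)$, and hence $\mathsf q_l=o(1)$. Therefore
$$\nabla^2W[u,u]=-(2\beta+o(1))u_0^2-\mathbb E\,\mathsf q_l(y_l\cdot u)^2-2u_0\,\mathbb E\,\mathsf q_l\alpha_l(y_l\cdot u).$$
Cauchy–Schwarz gives the first claim.

Since $V'(1)=p_cq'(1)$, we also have
$$\nabla W\cdot u=o(1)u_0-\mathbb E\,q'(w\cdot w_l)(y_l\cdot u).$$
Let $c_q=q''(1)/q'(1)$. The quantity $\alpha_l-c_q(q'/q'')(w\cdot w_l)$ is bounded, and it is $o(1)$ for neurons near $e$. Cauchy–Schwarz with the weights $\mathsf q_l$ then gives
$$\mathbb E\,\mathsf q_l\alpha_l(y_l\cdot u)=-c_q\nabla W\cdot u+o(\sqrt B).$$
Hence $\nabla^2W[u,u]\le-cB+C(\nabla W\cdot u)^2$.

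At $w_i$ we have $\nabla W\cdot u=\dot w_i\cdot u+\frac12\gamma_i|w_i-w_j|$. Along the chord, $\nabla W\cdot u$ varies by at most $C|w_i-w_j|B_{ij}$, whose square is $o(B_{ij})$. ∎

**Lemma 14 (Volume).** *With probability $1-1/d$, for all times and all $w'\in\mathbb S^{d-1}$, at most a fraction $d^{-10}$ of the neurons satisfy $\log|w_j-w'|+L_j\le-C$.*

**Proof.** First fix a deterministic path of potentials with $\|W_t\|_*\le C$, a time $t\le Cd$, and a point $w'$. The divergence of the velocity is
$$\operatorname{tr}(P_w\nabla^2W)-(d-1)\gamma=O(1)-(d-1)\gamma .$$
So the flow has Jacobian $\exp(-(d-1)L+O(d))$.

A cap of radius $r$ has normalized measure at most $(Cr)^{d-1}$. Hence the initial points with $L\in[i,i+1]$ and $|w_t-w'|\le e^{-C_3-L}$ have measure at most $e^{Cd-C_3(d-1)}$. Summing over $|i|\le Cd$ gives at most $e^{-d}$ when $C_3$ is large.

We now pass to the random path. The network solves a polynomial ODE that is bounded by $C$ on complex configurations with $\max_j|w_j|\le2$. So the coefficients of $W_t$ extend boundedly to complex discs of radius $c$ in $t$.

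Truncate their Taylor series at order $d^3$ on $O(d)$ intervals, and round the coefficients. This approximates the path within $e^{-d^2}$ by a member of a deterministic family of size $\exp(d^C)$. By Grönwall's inequality, the trajectories and the $L_j$ change by at most $e^{-d^2/2}$, which is negligible against $e^{-L_j}\ge e^{-Cd}$.

Discretize $t$ and $w'$ to the same precision. For $m\ge d^C$, Hoeffding's inequality and a union bound finish the proof. ∎

Fix a small constant $c_4$ and a large constant $C_4$. For $t\ge t_1$, let $\mathcal S_t$ be the set of particles of $\mathcal N$ with $c_4\sqrt\nu\le r\le C_4\sqrt\nu$. By (C.5), no particle leaves this set. It contains the ring, and by (C.7) it exceeds the ring by a mass $o(\nu)$. Put
$$\Lambda_j=L_j+\tfrac12\log\nu .$$

**Lemma 15.** *We have $\Lambda_j\le C$ at the first time $t\ge t_1$ at which $j\in\mathcal S_t$.*

**Proof.** It suffices to bound $L_j+\log r_j$. Before arrival, $|\gamma_j|\le C\ell^4+|\nabla G|$. This has bounded integral, by the proof of Lemma 6.

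After arrival, $\gamma_j=-\lambda(|y_j|^2)+O(1/d+\|G\|_*)$, because the ambient gradient of $\bar W$ in $y$ is $O(1/d)\,y$. With (C.5), this gives
$$\tfrac d{dt}(L_j+\log r_j)=O(1/d+U+\|G\|_*).$$
The integral up to $t_1$ is bounded. After $t_1$, an arrived particle with $r>C_4\sqrt\nu$ joins $\mathcal S$ within a time $C/\nu$, so its integral is bounded too.

It remains to treat the particles with $r<c_4\sqrt\nu$ at time $t_1$. Until such a particle joins, $r/\sqrt\nu$ grows at a rate of at least $c\nu$. So $\int(r^2+\nu^{3/2}r)\le C$. Comparing with the core $w_o$, we get
$$\int|\gamma_j-\gamma_o|\le C\int r\,(r+U+\|G\|_*)\le C .$$

A constant fraction of the neurons lie within $T^{-3}$ of the core, and $\int\mathbb E|\dot w|^2$ is at most the initial loss. Hence $\int_{t_1}^t|\dot w_o|^2\le C$. By Lemma 13, $\phi_{oj}$ increases by at most $C$. Finally,
$$2(L_j+\log r_j)=\phi_{oj}+(L_j-L_o)+O(1),$$
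so $L_j+\log r_j$ also increases by at most $C$. ∎

### E.2 Proof of Proposition 12

Let $p_t\asymp\nu_t$ be the mass of $\mathcal S_t$. Write $\mathbb E_{\mathcal S}$ for averages over $\mathcal S_t$, and set the diagonal terms $\phi_{ii}$ and $B_{ii}$ to zero. Put
$$\Phi=p^2\,\mathbb E_{\mathcal S}\phi_{ij},\qquad \Lambda^*_t=\sup_{t_1\le s\le t}\max(\mathbb E_{\mathcal S}\Lambda_j(s),0).$$

Call a pair *separated* if $|w_i-w_j|\ge c\sqrt\nu$. When the ring is spread, each particle is separated from at least $9/10$ of $\mathcal S$. Otherwise, for some unit vector $\omega'$, a fraction $1/11$ of the ring would have $\omega\cdot\omega'\ge0.99$. Since $|\bar X|<0.82$, the variance of $\omega\cdot\omega'$ would exceed $10^{-3}$.

**Upper bound on $\Phi$.** We have $\gamma_i+\gamma_j=\dot\phi_{ij}-\frac d{dt}\log|w_i-w_j|^2$. So for a separated pair, Lemma 13 gives
$$\nu(\gamma_i+\gamma_j)^2\le C\nu B_{ij}+C|\dot w_i|^2+C|\dot w_j|^2 .$$

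Now write $2\gamma_i=(\gamma_i+\gamma_j)+(\gamma_i+\gamma_l)-(\gamma_j+\gamma_l)$. For each $i$, all three pairs are separated for at least $7/10$ of the choices of $(j,l)$. Averaging gives
$$\nu\,\mathbb E_{\mathcal S}\gamma_i^2\le C\nu\,\mathbb E_{\mathcal S}B_{ij}+C\,\mathbb E_{\mathcal S}|\dot w_i|^2 .$$
By Lemma 13, between the times at which particles join,
$$\dot\Phi\le-cp^2\,\mathbb E_{\mathcal S}B_{ij}+Cp\,\mathbb E|\dot w|^2 .$$

The integral $\int_{t_1}^t\mathbb E|\dot w|^2$ equals the decrease of the loss, and it is $O(\nu_t)$. Indeed,
$$\|f_{\rho_s}-f^*\|^2=\sum_lq_l\Big(\int\alpha^ld\rho_s-b_l\Big)^2+O(1/d),$$
and on $[t_1,t]$ we have $\int\alpha^ld\rho_s=p_c+O(\nu_t)$ and $\mathcal E_s\le C\nu_t^2$.

By Lemma 15, $\Phi(t_1)\le Cp_{t_1}^2$. When a particle $j$ joins, the same lemma gives $\phi_{ij}\le\Lambda_i+C$. So $\Phi$ increases by at most $\Lambda^*+C$ times the increase of $p^2$. Altogether,
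$$\Phi(t)+c\int_{t_1}^tp^2\,\mathbb E_{\mathcal S}B_{ij}\le p_t^2(\Lambda_t^*+C).\tag{E.1}$$

**Lower bound on $\Phi$.** Apply Lemma 14 with $w'=e$ and with $w'=w_i$. It shows that $\Lambda_j\ge-C$ on $\mathcal S$ and that $\phi_{ij}\ge-C$, outside sets of mass $2d^{-10}$.

On the exceptional sets, both quantities are at least $-Cd$. This holds because $\gamma_j$ and $\dot\phi_{ij}$ are bounded, and because all initial distances exceed $e^{-d}$ with probability $1-1/d$ when $m\le e^{cd}$. So the exceptional sets are negligible.

Separated pairs satisfy $\phi_{ij}\ge\Lambda_i+\Lambda_j-C$. Therefore
$$\Phi\ge p^2\big(\tfrac95\,\mathbb E_{\mathcal S}\Lambda_j-C\big)\qquad\text{and}\qquad\Phi\ge-Cp^2 .$$

Comparing with (E.1) at all times up to $t$ gives $\frac95\Lambda^*_t\le\Lambda^*_t+C$. Thus $\Lambda_t^*\le C$, and (E.1) yields
$$\int_{t_1}^tp^2\,\mathbb E_{\mathcal S}B_{ij}\le Cp_t^2 .\tag{E.2}$$

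Finally, the covariance of $y$ over $\mathcal S$ is $\mathsf C'=R^2(\mathsf C+o(1))$, with the error measured in Frobenius norm. Since $|w_i-w_j|^2\le C\nu$,
$$B_{ij}\ge\frac{cp}\nu\,(y_i-y_j)^\top\mathsf C'(y_i-y_j).$$
Averaging gives $\mathbb E_{\mathcal S}B_{ij}\ge c\nu^2(\|\mathsf C\|_F^2-o(1))$. Inserting this in (E.2) proves the proposition. ∎

### E.3 Proof of Theorem 2

The upper bound follows from $\|G\|_*\le C\nu^2$. For the lower bound, put $\kappa=\beta/(p_cq''(1))$. Since all $b_l\ge0$, we have $V''(1)>0$, and so $0<\kappa<1/2$.

**The reduced dynamics.** Rescale time by $ds=q''(1)R^2p_{\mathcal R}\,dt$, so that each window has length $\asymp1$. By Lemma 7(c) and (C.7), ring particles obey
$$\frac{d\omega}{ds}=F(\omega)+O(\vartheta),\qquad F(\omega)=P_\omega(\kappa\bar X-\bar Y\omega).$$
Averages $\mathbb E_{\mathcal R}$ over the ring change by $O(\vartheta)$ when the ring is updated between windows. Substituting $\bar Y=\bar X\bar X^\top+\mathsf C$ gives
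$$\mathbb E_{\mathcal R}F=(1-|\bar X|^2)(\kappa-|\bar X|^2)\bar X+O(\|\mathsf C\|_{\rm op}),\tag{E.3}$$
$$\Big\|\frac{d\mathsf C}{ds}\Big\|_{\rm op}\le C\big(|\bar X|+\|\mathsf C\|_{\rm op}\big)\|\mathsf C\|_{\rm op}+C\vartheta.\tag{E.4}$$
For (E.4), write $F=\kappa\bar X-\bar Y\omega-\chi\omega$. The scalar $\chi=\kappa\bar X\cdot\omega-\omega^\top\bar Y\omega$ is $O(|\bar X|+\|\mathsf C\|_{\rm op})$ and has variance $O(\|\mathsf C\|_{\rm op})$. This bounds the covariance of $F$ and $\omega$.

Define
$$\mathcal D=\|\bar Y\|_F^2-2\kappa|\bar X|^2+\kappa^2=(|\bar X|^2-\kappa)^2+2\bar X^\top\mathsf C\bar X+\|\mathsf C\|_F^2 .$$
Then
$$\frac{d\mathcal D}{ds}=-4\,\mathbb E_{\mathcal R}|F|^2+O(\vartheta),$$
so $\mathcal D$ increases by at most $C\vartheta$ per window.

Fix $\eta_1>0$ so small that $\mathcal D\le2\eta_1$ implies both that the ring is spread and that $|\bar X|^2\ge\kappa/2$. Then fix $\eta\ll\eta_1$. Both are chosen before $a_*$.

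**Reaching the asymmetric state.** Start from (D.3). Suppose that $\|\mathsf C\|_{\rm op}\le a_*^{3/2}$ and $|\bar X|^2\le\kappa-\sqrt{\eta_1}/2$. Then (E.3) shows that $|\bar X|$ grows exponentially, at a rate of at least $c\sqrt{\eta_1}$.

Hence $\int(|\bar X|+\|\mathsf C\|_{\rm op})\,ds\le C/\sqrt{\eta_1}$. By (E.4), $\|\mathsf C\|_{\rm op}\le C(\eta_1)a_*^2$, so the first condition persists. Since $\|\mathsf C\|_F^2\le\|\mathsf C\|_{\rm op}$, we reach $\mathcal D\le\eta_1/2$ after a bounded number of windows. The ring is spread from $t_1$ until then, and at that time $d\nu^3\le C\log m$.

**Staying there.** Suppose that $\mathcal D$ later reaches $\eta_1$, for the first time at $t$. The ring is spread on $[t_1,t]$, so Proposition 12 applies. It provides a constant $n=n(\eta)$ with the following property: within the last $n$ windows before $t$, we have $\|\mathsf C\|_F\le\eta$ for at least one unit of rescaled time.

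For small $\vartheta$, these $n$ windows come after the previous stage, and $\eta_1/2\le\mathcal D<\eta_1$ on them. Whenever also $\|\mathsf C\|_F\le\eta$, we have $\big||\bar X|^2-\kappa\big|\ge\sqrt{\eta_1}/2$. At those times (E.3) gives $\mathbb E_{\mathcal R}|F|^2\ge c\eta_1$.

So over these windows $\mathcal D$ changes by at most $-c\eta_1+Cn\vartheta<0$. This contradicts the choice of $t$.

Therefore $|\bar X|^2\ge\kappa/2$ until time $t_c+\nu_*d$, and (D.4) gives $\mathcal A_t\ge c\nu_t^2$. ∎
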